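# A Short Proof of the Exact Greedy Ratio for Integer-Valued Multiple Quasi-submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhong claim that the greedy algorithm has ratio $1+\lambda\mu+\frac1\lambda\ln\alpha$ for covering an integer-valued, normalized, non-decreasing $(\lambda,\mu)$-submodular function with largest singleton value $\alpha\ge1$. A four-element example shows that this is false in general. We prove a corrected theorem by one pigeonhole step and one sum. The greedy set is at most $\rho$ times as large as a smallest cover, for an explicit $\rho\le(\mu+H(\alpha))/\lambda$, where $H$ is the harmonic function. It is itself a cover if $\mu<\lambda$, and need not be one otherwise. When ties are broken arbitrarily, $\rho$ is best possible for every $(\lambda,\mu,\alpha)$. In that model, the short proof therefore gives the claimed guarantee for exactly those parameters for which it is true. It also gives both of the original applications.

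***Index Terms*—** Minimum cardinality cover, Quasi-submodularity, Greedy algorithm, Dominating set

## 1 Introduction

Let $U$ be a finite set, and let $f:2^U\to\mathbb R_{\ge0}$ be non-decreasing and normalized, that is, $f(\emptyset)=0$. Call $S\subseteq U$ a *cover* if $f(S)=f(U)$. Minimum Cardinality Cover asks for a cover of size

$$opt=\min\{|S|:f(S)=f(U)\}.$$

The *gain* of $u$ on $T$ is $\Delta_uf(T)=f(T\cup\{u\})-f(T)$. We write $\alpha=\max_uf(\{u\})$ and $H(\alpha)=1+\frac12+\dots+\frac1\alpha$. We study the classical greedy algorithm (CGA), with ties broken arbitrarily.

> **Algorithm 1** CGA
>
> 1. Start with $S=\emptyset$.
> 2. While some element has positive gain on $S$, add to $S$ an element of largest gain.
> 3. Return $S$.

For integer-valued $f$, the closest earlier results concern three classes of functions.

**(i) Submodularity.** If gains never grow as the set grows, CGA has ratio $H(\alpha)$. This theorem of Wolsey [2] extends the set cover bounds of Johnson, Lovász and Chvátal [3, 4, 5].

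**(ii) Submodularity ratio and gap.** Shi, Yang and Wang [6] let gains grow by a bounded factor, or by an additive gap $\mu$. As reported in [7], their ratio in the second case is $1+\mu+\ln\alpha$. Lamprou et al. [7] extend the gap analysis to fractional values, for runs that end in a cover.

**(iii) Quasi-submodularity.** Zhang and Zhong [1] allow a factor $\lambda$ and a gap $\mu$ together. Their Theorem 1 claims that CGA returns a cover with ratio

$$1+\lambda\mu+\tfrac1\lambda\ln\alpha.\tag{1}$$

Its statement prints $1/\mu$ before the logarithm, whereas its proof and the subsequent remarks have $1/\lambda$.

The arguments in [1] and [7] follow the same plan. They solve a recurrence for the uncovered value and bound the solution by an exponential. They then split the run at a threshold, count the last steps separately, and optimize the threshold. None of these steps is needed here.

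The theorem of [1] cannot be proved as stated, since it is false with either coefficient. What we prove for integer-valued $f$ is the following.

- A one-phase counting argument gives $|S|\le\rho\cdot opt$ with $\rho\le(\mu+H(\alpha))/\lambda$, and $S$ is a cover if $\mu<\lambda$ (Theorem 1).
- The ratio (1) can fail under every tie-breaking rule, and CGA can stop short of a cover whenever $\mu\ge\lambda$ (Examples 1 and 2).
- With arbitrary tie-breaking, $\rho$ is the exact worst-case ratio for each $(\lambda,\mu,\alpha)$ with $\alpha\ge1$ (Theorem 2). This shows that the correction loses nothing. It is not used in proving Theorem 1.

Spreading the cost of a greedy step over the units it covers is the textbook method for set cover [5], [8, Chapter 2]. Rounding up the uncovered amount divided by $opt$ also appears in Slavík's analysis [9]. We apply these ideas to units of $f$, grouped into levels of size $opt$. The construction for Theorem 2 builds on Johnson's tight example [3].

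## 2 Preliminaries

Both definitions are from [1].

**Definition 1** (*Quasi-submodularity*). Let $0<\lambda\le1$ and $\mu\ge0$. A set function $f$ is *$(\lambda,\mu)$-submodular* if

$$\Delta_uf(T)\ge\lambda\,\Delta_uf(R)-\mu\qquad\text{whenever }T\subseteq R\subseteq U\text{ and }u\in U\setminus R.$$

**Remarks.** Submodularity is the case $(1,0)$. The ratio and gap conditions are the cases $\mu=0$ and $\lambda=1$, respectively.

**Definition 2** (*Minimum Cardinality Multiple Quasi-submodular Cover*). An instance consists of normalized non-decreasing functions $f_1,\dots,f_k$ on $2^U$, where $f_i$ is $(\lambda_i,\mu_i)$-submodular. The goal is a smallest set that is a cover for every $f_i$.

We write $x^+=\max\{x,0\}$, and $[\,\cdot\,]$ for the indicator of a condition.

## 3 Greedy approximation algorithm

As in [1], we run CGA on the sum of the functions. Put

$$f=\sum_{i=1}^kf_i,\qquad\lambda=\min_i\lambda_i,\qquad\mu=\sum_{i=1}^k\mu_i.$$

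Throughout, $f$ is integer-valued, as [1] assumes, and $\alpha\ge1$, as (1) requires.

**Lemma 1.** *The function $f$ is normalized and non-decreasing, and*

*(i) $f$ is $(\lambda,\mu)$-submodular;*

*(ii) a set is a cover for $f$ if and only if it is a cover for every $f_i$;*

*(iii) if $\mu<\lambda$ and $T$ is not a cover, then some element has positive gain on $T$.*

*Proof.* Normalization and monotonicity pass to sums.

(i) Gains are non-negative, so $\Delta_uf_i(T)\ge\lambda\Delta_uf_i(R)-\mu_i$. Sum over $i$.

(ii) The terms of $f(U)-f(S)=\sum_i(f_i(U)-f_i(S))$ are non-negative.

(iii) Add the elements of $U\setminus T$ to $T$ one at a time. One of them gains at least $1$, so by (i) its gain on $T$ is at least $\lambda-\mu>0$. $\square$

Define

$$w(t)=\max\{1,\lceil\lambda t-\mu\rceil\}\quad(t>0),\qquad L=\Big\lfloor\frac{\alpha+\mu}{\lambda}\Big\rfloor,\qquad\rho=\sum_{c=1}^L\frac1{w(c)}.$$

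**Theorem 1.** *If $f$ is integer-valued and $\alpha\ge1$, then every output $S$ of CGA satisfies*

$$|S|\le\rho\cdot opt\le\frac{\mu+H(\alpha)}{\lambda}\cdot opt.$$

*If $\mu<\lambda$, then $S$ is a cover.*

*Proof.* Stack $f(U)$ tokens in levels $1,2,\dots$ of $opt$ tokens each, filling from the bottom. A greedy step of gain $d$ removes the top $d$ tokens and charges $1/d$ to each. The total charge is $|S|$.

Let $O$ be a smallest cover. Suppose that a token remains in level $c$ when the current set is $T$. Then $f(T\cup O)-f(T)>(c-1)\,opt$. So if the elements of $O\setminus T$ are added to $T$ one at a time, one of them gains more than $c-1$, and hence at least $c$. By Lemma 1(i),

$$\max_u\Delta_uf(T)\ge\lambda c-\mu.\tag{2}$$

For $T=\emptyset$ the left side is $\alpha$, so there are at most $L$ levels. Greedy gains are positive integers, so (2) also shows that a token in level $c$ is charged at most $1/w(c)$. Summing over the tokens gives $|S|\le\rho\cdot opt$.

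For the closed form, note that $w$ is non-decreasing. It equals $1$ on an interval of length $(1+\mu)/\lambda$, and each larger integer on an interval of length $1/\lambda$. Hence

$$\rho\le\int_0^{(\alpha+\mu)/\lambda}\frac{dt}{w(t)}=\frac{\mu+H(\alpha)}\lambda.$$

The last assertion is Lemma 1(iii). $\square$

For $\lambda=1$ we get $\rho=\lfloor\mu\rfloor+H(\alpha)\le1+\mu+\ln\alpha$. This recovers Wolsey's ratio for unit costs and the size bound for gap $\mu$. For $\mu=0$ we get the ratio $H(\alpha)/\lambda$.

The proof of the guarantee is now complete. The rest of this section shows that both departures from the claim in [1] are forced.

**Example 1** (*The ratio (1) fails*). Let $U=\{a_1,a_2,a_3,z\}$, and define $f(X)$ by the table.

| size of $X$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $z\notin X$ | 0 | 1 | 2 | 5 | – |
| $z\in X$ | – | 1 | 3 | 4 | 5 |

The gain of $a_i$ on a set not containing it is $1$, $2$ or $3$. The gains of $z$ on sets of $0,1,2,3$ other elements are $1,2,2,0$. So $f$ is $(\frac13,\mu)$-submodular for every $\mu\ge0$, with $\alpha=1$ and $opt=3$.

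Every run of CGA takes $z$ in one of its first two steps, and therefore returns all four elements. Its ratio is $4/3$. For $0<\mu<1$, both versions of (1) equal $1+\mu/3<4/3$.

Two steps in the proof in [1] lose a factor $\lambda$. Averaging gives a gain of at least $\lambda(f(U)-f(T))/opt-\mu$, but the last term is written there as $\lambda\mu$. Later, a residual that has been scaled by $\lambda$ is said to fall by at least $1$ per step, although integrality guarantees only $\lambda$.

**Example 2** (*CGA can stop early*). Let $\mu\ge\lambda$, $U=\{a,b,z\}$, and

$$f(X)=\alpha\,[z\in X]+[\{a,b\}\subseteq X].$$

The gain of $z$ is constant, and those of $a$ and $b$ are $0$ or $1$, so $f$ is $(\lambda,\mu)$-submodular. CGA returns $\{z\}$, which is not a cover. Thus Lemma 1(iii) of [1] needs a further hypothesis, such as $\mu<\lambda$.

**Theorem 2.** *Let $0<\lambda\le1$ and $\mu\ge0$, let $\alpha$ be a positive integer, and let $m$ be a positive multiple of $\alpha!$. There is an integer-valued instance with these parameters, $k=1$ and $opt\le m+1$, on which some run of CGA returns a cover of size $\rho m$.*

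*Proof.* Put $w(0)=0$. Since $\lambda\le1$, we have $v_c:=w(c)-w(c-1)\in\{0,1\}$ for integers $c\ge1$. Also $w(L)=\alpha$, because $\alpha-1<\lambda L-\mu\le\alpha$.

Take disjoint sets $B_1,\dots,B_L$ and $O=\{o_0,\dots,o_m\}$, where $|B_c|=m/w(c)$. Put $B=\bigcup_cB_c$, $P=O\setminus\{o_0\}$ and $U=B\cup O$. Then $|B|=\rho m$.

*A submodular function.* For $X\subseteq U$ define

$$e_c(X)=\big(m-|X\cap P|-w(c)\,|X\cap B_c|\big)^+,$$

$$D(X)=\max_{0\le j\le L}\Big\{\sum_{c=1}^je_c(X)-w(j)\,[o_0\in X]\Big\},\qquad h(X)=mL-D(X).$$

Consider the set functions $p$ for which $-p$ is non-decreasing and submodular. This class is closed under sums. It is also closed under $p\mapsto p^+$, because

$$p(X)^+-p(X\cup\{u\})^+=\min\{p(X)^+,\ p(X)-p(X\cup\{u\})\}.$$

So it contains each $p_c=e_c-v_c[o_0\in X]$, and also

$$D=\big(p_1+(p_2+\dots+(p_L)^+\cdots)^+\big)^+.$$

Hence $h$ is non-decreasing and submodular. It is also normalized, integer-valued and symmetric in the elements of $P$.

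For $T\subseteq B$, let $\nu(T)$ be the number of indices $c$ with $e_c(T)>0$. On sets avoiding $o_0$ we have $D=\sum_ce_c$. Therefore $\Delta_oh(T)=\nu(T)$ for $o\in P$, and

$$\Delta_{o_0}h(T)=\min_{0\le j\le L}\Big\{w(j)+\sum_{c>j}e_c(T)\Big\}\ge w(\nu(T))\ge\lambda\nu(T)-\mu.\tag{3}$$

The first inequality holds because $\sum_{c>j}e_c(T)\ge(\nu(T)-j)^+$ and each $v_c$ is $0$ or $1$.

*The instance.* If $|X\cap O|=y$, put

$$X^*=(X\cap B)\cup\{o_i:i<y\},\qquad f(X)=h(X^*).$$

Thus whichever element of $O$ is added first acts as $o_0$. The map $X\mapsto X^*$ preserves inclusion, so $f$ is normalized and non-decreasing. For $u\notin X$, the gain $\Delta_uf(X)$ equals $\Delta_uh(X^*)$ if $u\in B$, and $\Delta_{o_y}h(X^*)$ if $u\in O$.

Let $T\subseteq R$ and $u\notin R$. Suppose that $u\in B$, or that $T$ and $R$ both miss $O$, or that both meet $O$. Then submodularity of $h$ and its symmetry in $P$ give $\Delta_uf(T)\ge\Delta_uf(R)$. In the remaining case, $u\in O$, $T\subseteq B$, and $R$ meets $O$. Submodularity of $h$ then gives $\Delta_uf(R)\le\nu(T)$, while (3) gives $\Delta_uf(T)\ge\lambda\nu(T)-\mu$. So $f$ is $(\lambda,\mu)$-submodular.

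*The run.* Select all elements of $B_L$, then all of $B_{L-1}$, and so on. While $B_c$ is being selected, an unselected element of $B_j$ has $j\le c$ and gains $w(j)\le w(c)$. An element of $O$ gains at most $w(c)$, by taking $j=c$ in the minimum in (3). So every choice is greedy. The first gain, which is the largest singleton value, is $w(L)=\alpha$. Finally, $f(B)=f(O)=f(U)=mL$. The run therefore returns the cover $B$, and $opt\le m+1$. $\square$

**Corollary 1.** *Fix $\lambda$, $\mu$, an integer $\alpha\ge1$ and a number $\beta>0$. Consider all runs of CGA on all integer-valued instances with these parameters.*

*(i) Every run that returns a cover has $|S|\le\beta\cdot opt$ if and only if $\beta\ge\rho$.*

*(ii) Every run returns a cover if and only if $\mu<\lambda$.*

*Proof.* Theorem 1 gives sufficiency in both parts. For necessity, use Theorem 2 with $m\to\infty$ in (i), and Example 2 in (ii). $\square$

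Taking $\beta$ to be (1) shows that Theorem 1 implies the claim of [1] at every parameter triple where that claim holds for all runs. The failures are not confined to $\alpha=1$. For $\mu=0$ and $\lambda=1/q$ with an integer $q\ge2$, we have $\rho=qH(\alpha)$. This exceeds $1+q\ln\alpha$ for every $\alpha$, since $H(\alpha)-\ln\alpha>\frac12$.

## 4 Application

Both problems treated in [1] have potentials of the form $f(S)=|\bigcup_{v\in S}C_v|$. The gain of $v$ counts the members of $C_v$ not yet covered, so it cannot grow with $S$. Theorem 1 therefore applies with $(\lambda,\mu)=(1,0)$, and CGA returns a cover with the classical ratio $H(\max_v|C_v|)$.

### 4.1 Minimum Resolving Restrained Dominating Set

Let $G=(V,E)$ be a connected graph on $n$ nodes. A node *resolves* a pair of nodes if its distances to the two differ. As formulated in [1], the problem asks for a smallest dominating set that contains a resolving node for every pair of distinct nodes. We use this formulation, which imposes no further condition on the nodes outside the set.

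Let $C_v$ consist of the nodes of the closed neighborhood $N[v]$ and the pairs resolved by $v$. Each node dominates itself and resolves every pair containing it, so the covers are exactly the feasible sets. Since $|C_v|\le n+\binom n2\le n^2$, CGA has ratio at most $1+2\ln n$. This implies the bound $1+2\ln(n+1)$ of [1].

### 4.2 Minimum Dominating Set in Multiplex Networks

Let $G_1,\dots,G_k$ be graphs on a common node set, each of maximum degree at most $\delta$. We seek a smallest set that dominates all of them. Let $C_v=\{(u,i):u\in N_{G_i}[v]\}$. Again the covers are exactly the feasible sets, and $|C_v|\le k(\delta+1)$. So CGA has ratio at most $H(k\delta+k)\le1+\ln(k\delta+k)$, the bound of [1].

## 5 Conclusion

For integer-valued quasi-submodular cover, grouping the units of the potential into levels of size $opt$ reduces the greedy analysis to the single inequality (2). The resulting size ratio $\rho\le(\mu+H(\alpha))/\lambda$ is exact under arbitrary tie-breaking, and the parameters guarantee a cover precisely when $\mu<\lambda$. The general theorem of [1] must be corrected in both respects, while the bounds in its two applications remain valid.
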